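\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}

\title{A short proof of a corrected oracle inequality for sparse
principal component analysis of stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the oracle inequality of Fujimori, Goto, Liu and Taniguchi for
the Lasso-type principal component estimator of a stationary process.
The inequality is false as printed: two factors of scale are missing, and
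the global minimizer of the criterion can diverge when $p\gg n\log p$.
With the scale restored, we prove it in every dimension for an explicit
local minimizer, with a smaller constant and a larger probability.
The proof is elementary, and its only random input is an entrywise bound on
the sample covariance matrix. It covers Gaussian and sub-Weibull processes.
For Gaussian processes we also prove the inequality for the global
minimizer, under one further condition whose order is sharp.
\end{abstract}

\section{Introduction.}
Principal component analysis (PCA) describes a covariance matrix through
its leading eigenvectors. Their sample versions can be inconsistent when the
dimension $p$ is comparable to the sample size $n$ \citep{JL}, and this has
led to sparse methods such as that of \citet{ZHT}.
\citet{VL} found minimax rates for a sparse leading eigenvector.
\citet{vdG} analyzed an $l_1$-penalized rank-one approximation on a ball
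where the theoretical risk is convex.
\citet{EvdG} and \citet{JvdG} bounded the error of all its stationary points
under an $l_1$ side constraint of the kind used by \citet{LW}.
These works concern independent observations.

For dependent observations, \citet{WHL} studied sparse PCA in vector
autoregressions. \citet{BM} and \citet{WLT} developed deviation bounds for
Gaussian and heavy-tailed processes.
\citet{FGLT}, hereafter FGLT, considered the penalized rank-one approximation
for mixing processes, with no side constraint. We refer throughout to the
arXiv version of their paper. In the notation of
Sections~\ref{sec:2} and~\ref{sec:3}, its main result, Theorem~3.1, is the
following assertion about a Gaussian process. Let $\log p\le n$, $b>0$ and
$0<\xi_n<(\sigma-3\eta)/(\phi r_n)$. For suitable constants $C>1$ and
$\tilde c>0$, if
\begin{equation}\label{eq:old1}
\lambda>\frac{C+1}{C-1}\,\phi\, r_n\zeta_n\|\beta^0\|_1,
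\qquad \zeta_n:=\sqrt{\frac{2(b+1)\log p}{\tilde c\,n}},
\end{equation}
then, with probability at least
$1-p^{-2b}-2\exp\{-\tilde c\,n\min(\xi_n,\xi_n^2)\}$,
\begin{equation}\label{eq:old2}
\|\hat\beta_n-\beta^0\|_1\le
\frac{2(C+1)^2s_0\lambda}{\sigma-3\eta-\phi\,\xi_nr_n}.
\end{equation}

This assertion cannot be proved as it stands, for two reasons.
First, its powers of $\phi$ are incompatible with a change of units
(Remark~\ref{rem:scale}).
Second, even for $\phi=1$ and independent data, it fails for the global
minimizer $\hat\beta_n$ when $p\gg n\log p$ (Proposition~\ref{prop:counter}).
The argument in FGLT applies a tail bound for a fixed direction to the random
direction $\hat\beta_n-\beta^0$. The same tail bound is used there to infer
that the criterion is strictly convex, so that local and global minimizers are
not distinguished.

In this paper, we give a short proof of the corrected statement.
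Theorem~\ref{thm:main} establishes it for a local minimizer, with no added
condition on dimension or sparsity. Theorem~\ref{thm:global} establishes it
for the global minimizer when $p\le n\log p$, and gives the order of the
penalty needed beyond that range.

The proof of Theorem~\ref{thm:main} compares two values of the criterion.
The deterministic part of their difference is bounded by a difference of
squares. The random part is a multiple of
$(\beta+\beta^0)^\top(\hat\Sigma_n-\Sigma_0)(\beta-\beta^0)$, which we bound in
one piece by H\"older's inequality. Thus we do not need the Hessian lemma and
the two-point inequality of \citet{vdG}, Taylor expansions, a cone condition,
the Hanson--Wright inequality, or the event involving $\xi_n$. Nor do we need
the finer deviation bounds for quadratic forms used by \citet{EvdG} and
\citet{JvdG}, who in return treat all stationary points and allow a smaller
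penalty for independent data.

The ingredients have well-known origins. Comparing two values is the basic
inequality of Lasso theory \citep{BvdG}, the side constraint is taken from the
works above, and theorems on a well-behaved local minimizer are familiar from
\citet{FL}. Proposition~\ref{prop:growth} is an unnormalized analogue of the
curvature lemma of \citet{VL}. The proof of Theorem~\ref{thm:global} uses
Maurey's empirical method \citep{Pi}, which \citet{Ol} applied to quadratic
forms.

\subsection{Notation.}
We write $\|v\|_r$ for the $l_r$-norm of a vector, $v_S$ for its restriction
to an index set $S$, and $e_1,\dots,e_p$ for the standard basis of $\R^p$.
The operator norm, Frobenius norm and largest absolute entry of a matrix $A$
are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$. We always take $p\ge2$.

Section~\ref{sec:2} describes the model. Sections~\ref{sec:3} and~\ref{sec:4}
state the results for Gaussian and sub-Weibull processes, and
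Section~\ref{sec:5} deals with the global minimizer. The proofs are collected
in Section~\ref{sec:6}; that of the main theorem is complete by the end of
Subsection~\ref{sub:main}.

\section{Preliminaries.}\label{sec:2}
\subsection{Model and assumptions.}
We observe $X_1,\dots,X_n$ from a centered, strictly stationary process in
$\R^p$, and put
\[
\Sigma_0=E[X_tX_t^\top],\qquad
\hat\Sigma_n=\frac1n\sum_{t=1}^nX_tX_t^\top,\qquad
W_n=\hat\Sigma_n-\Sigma_0 .
\]
Let $\phi=\phi_1\ge\dots\ge\phi_p\ge0$ be the square roots of the eigenvalues
of $\Sigma_0$; FGLT write $\phi_{\max}$ for $\phi$. The target $\beta^0$ is a
leading eigenvector with $\|\beta^0\|_2=\phi$. Its support $S$ has $s_0$
elements.

\begin{assumption}\label{as:gap}
The constants $\sigma>3\eta>0$ satisfy $\phi\ge\phi_2+\sigma$.
\end{assumption}

We set $\B=\{\beta:\|\beta-\beta^0\|_2\le\eta\}$ and
$\kappa=\sigma(\phi-\eta)$. Since $\sigma\le\phi$, we have
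$\kappa\ge\phi(\sigma-\eta)$.

\subsection{Risk functions and estimators.}
The theoretical risk and the penalized empirical risk are
\[
R(\beta)=-\tfrac12\beta^\top\Sigma_0\beta+\tfrac14\|\beta\|_2^4,\qquad
F(\beta)=-\tfrac12\beta^\top\hat\Sigma_n\beta+\tfrac14\|\beta\|_2^4
+\lambda\|\beta\|_1,
\]
where $\lambda>0$. Up to a term free of $\beta$, the latter equals
$\frac14\|\hat\Sigma_n-\beta\beta^\top\|_F^2+\lambda\|\beta\|_1$.

\begin{defi}
We denote by $\hat\beta_n$ any minimizer of $F$ on $\B$ and, for a given $T$,
by $\tilde\beta_n$ any minimizer of $F$ on $\B\cap\{\|\beta\|_1\le T\}$.
\end{defi}

The side constraint will turn out to be inactive. It only selects a local
minimizer of $F$ on $\B$, which is $\hat\beta_n$ whenever $F$ is strictly
convex there. We need one property of $R$.

\begin{prop}\label{prop:growth}
Under Assumption~\ref{as:gap},
$R(\beta)-R(\beta^0)\ge\frac\kappa2\|\beta-\beta^0\|_2^2$ for all $\beta\in\B$.
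\end{prop}

Our theorems all lead to the same pair of oracle inequalities,
\begin{equation}\label{eq:oracle}
\|\beta-\beta^0\|_1\le\frac{4s_0\lambda}{\kappa},\qquad
\|\beta-\beta^0\|_2\le\frac{4\sqrt{s_0}\,\lambda}{\kappa}.
\end{equation}

\section{Local minimizer for Gaussian process.}\label{sec:3}
\begin{assumption}\label{as:gauss}
The process $\{X_t\}$ is Gaussian.
\end{assumption}

Let $\rho(l)$ be the supremum of the correlation between square-integrable
functions of $X_t$ and of $X_{t+l}$, and let $r_n=\sum_{l=0}^n\rho(l)$.
Dependence enters only through $r_n$, so the $\alpha$-mixing assumed in FGLT
can be omitted. For $b>0$, define
\[
M_n=2\phi^2r_n,\quad u_n=\frac{24(b+1)\log p}{n},\quad
\epsilon_n=\max(u_n,\sqrt{u_n}),\quad \delta_n=M_n\epsilon_n .
\]
The number $\delta_n$ will bound $\|W_n\|_{\max}$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:gap} and~\ref{as:gauss} hold, let
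$\lambda>6\delta_n\|\beta^0\|_1$, and take $T=\lambda/(2\delta_n)$.
With probability at least $1-p^{-2b}$, every $\tilde\beta_n$ is a local
minimizer of $F$ on $\B$ and satisfies \eqref{eq:oracle}.
\end{thm}

In the parametrization of FGLT this gives the following statement.

\begin{cor}\label{cor:main}
Let Assumptions~\ref{as:gap} and~\ref{as:gauss} hold and let $\log p\le n$.
Define $\zeta_n$ by \eqref{eq:old1}, with $\tilde c=1/1728$ if $u_n\le1$ and
$\tilde c=1/\{1728\cdot24(b+1)\}$ otherwise. Let $C>1$,
$0<\xi_n<(\sigma-3\eta)/(\phi r_n)$, $T=\lambda/(2\delta_n)$ and
\[
\lambda>\frac{C+1}{C-1}\,\phi^2r_n\zeta_n\|\beta^0\|_1 .
\]
Then, with probability at least $1-p^{-2b}$,
\[
\|\tilde\beta_n-\beta^0\|_1\le
\frac{2(C+1)^2s_0\lambda}{\phi\,(\sigma-3\eta-\phi\,\xi_nr_n)} .
\]
\end{cor}

For $\phi=1$, the condition and the bound are exactly those of
\eqref{eq:old1} and \eqref{eq:old2}. The constant $\tilde c$ is universal
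throughout the range $\zeta_n<1$ to which the proof of Lemma~7.3 in FGLT is
confined, and depends only on $b$ elsewhere.

\begin{rem}
Suppose that $r_n$, $\phi$ and $1/\kappa$ are bounded, $p\to\infty$ and
$\log p=o(n)$. If $\lambda$ is a large multiple of $\sqrt{s_0\log p/n}$, then
\[
\|\tilde\beta_n-\beta^0\|_1=O_p\Bigl(s_0^{3/2}\sqrt{\tfrac{\log p}{n}}\Bigr),
\qquad
\|\tilde\beta_n-\beta^0\|_2^2=O_p\Bigl(s_0^2\,\tfrac{\log p}{n}\Bigr).
\]
The first rate is that of Corollary~3.3 in FGLT, and the second is better
than theirs by a factor $s_0$.
\end{rem}

\begin{rem}\label{rem:scale}
Without a correction of scale, the assertion can fail for every local
minimizer. Let $X_t=\phi g_te_1$ with independent standard normal $g_t$, so
that $r_n=1$ and $\beta^0=\phi e_1$. Take $\sigma=\phi$, $\eta=\phi/4$,
$\xi_n=1/8$ and $\lambda=a\phi^2$ with $a=2\zeta_n(C+1)/(C-1)$.
Then \eqref{eq:old1} holds, and the bound in \eqref{eq:old2} is
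$16(C+1)^2a\phi$. Fix $n=p$ so large that this is less than $\eta$ and the
asserted probability exceeds $1/2$. On $\B$ we have
$\partial F/\partial\beta_1\ge a\phi^2-\frac54\phi^3n^{-1}\sum_tg_t^2$, which is
positive with probability tending to one as $\phi\downarrow0$. All local
minimizers then lie on the boundary of $\B$, and their $l_1$-error is at least
$\eta$.
\end{rem}

\section{Local minimizer for sub-Weibull process.}\label{sec:4}
The same argument applies to heavy tails. Let $\beta_{\rm mix}(l)$ be the
$\beta$-mixing coefficient between $(X_s)_{s\le0}$ and $(X_s)_{s\ge l}$.

\begin{assumption}\label{as:weibull}
There are $c,K,\gamma_1,\gamma_2>0$ with
$\gamma:=(1/\gamma_1+2/\gamma_2)^{-1}<1$ such that
$\beta_{\rm mix}(l)\le2\exp(-cl^{\gamma_1})$ for all $l\ge1$, and
$(E|X_{tj}|^q)^{1/q}\le Kq^{1/\gamma_2}$ for all $j$ and all $q\ge1$.
\end{assumption}

\begin{thm}\label{thm:weibull}
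Let Assumptions~\ref{as:gap} and~\ref{as:weibull} hold, and put
$K_2=2^{2/\gamma_2}K^2$. There are $C_1,C_2$, depending only on
$c,\gamma_1,\gamma_2$, with the following property. Let $n>4$, $b>0$,
\[
\zeta>K_2\max\biggl\{\frac{\{C_1\log(np^{2b+2})\}^{1/\gamma}}{n},\
\sqrt{\frac{2C_2(b+1)\log p}{n}}\biggr\},
\]
$\lambda>\zeta\|\beta^0\|_1$ and $T=3\lambda/\zeta$. With probability at least
$1-2p^{-2b}$, every $\tilde\beta_n$ is a local minimizer of $F$ on $\B$ and
satisfies \eqref{eq:oracle}.
\end{thm}

This is the corresponding correction of Theorem~4.1 in FGLT.

\section{Global minimizer for Gaussian process.}\label{sec:5}
A step of fixed length in the direction of one observation can lower the
empirical risk by an amount of order $p/n$, while the penalty rises by
$O(\lambda\sqrt p)$. This produces the following counterexample.

\begin{prop}\label{prop:counter}
Let the $X_t$ be independent $N(0,\Sigma_0)$ vectors with
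$\Sigma_0={\rm diag}(1,\frac14,\dots,\frac14)$, and take $\beta^0=e_1$,
$\sigma=\frac12$, $\eta=\frac18$. Suppose that $p/n\to\infty$, $\log p=o(n)$
and $\lambda\le\sqrt p/(200n)$. With probability tending to one, every
$\hat\beta_n$ satisfies $\|\hat\beta_n\|_1\ge\frac1{40}\sqrt{p/n}$.
\end{prop}

Here $\phi=r_n=s_0=1$. Let $p/(n\log p)\to\infty$, for instance $p=n^2$, let
$\xi_n=1/16$, and let $\lambda$ be twice the threshold in \eqref{eq:old1}.
The proposition shows that the error diverges, whereas \eqref{eq:old2} would
make it tend to zero in probability. Hence Theorem~3.1 of FGLT fails for every
choice of $C$, $\tilde c$ and $b$. The example also contradicts their
Theorem~4.1. A penalty of order $\sqrt p/n$ is, on the other hand, enough.

\begin{thm}\label{thm:global}
Let Assumptions~\ref{as:gap} and~\ref{as:gauss} hold, and let
\[
\lambda\ge5\phi M_n\bar\epsilon_n,\qquad
\bar\epsilon_n:=2\epsilon_n+48\sqrt p/n .
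\]
With probability at least $1-p^{-2b}$, every $\hat\beta_n$ satisfies
\eqref{eq:oracle}. In particular, if $p\le n\log p$, then
Corollary~\ref{cor:main} holds for $\hat\beta_n$ once $\tilde c$ is divided by
$100$.
\end{thm}

\section{Proofs.}\label{sec:6}
We state two lemmas and then give the proofs section by section. Throughout,
$\Delta=\beta-\beta^0$.

\subsection{Technical results.}\label{sub:tech}
The first lemma is deterministic.

\begin{lem}\label{lem:det}
Let Assumption~\ref{as:gap} hold.
\begin{itemize}
\item[\rm(i)] If $\beta\in\B$, $F(\beta)\le F(\beta^0)$ and
\begin{equation}\label{eq:noise}
(\beta+\beta^0)^\top W_n\Delta\le\lambda\|\Delta\|_1,
\end{equation}
then $\beta$ satisfies \eqref{eq:oracle} and $\|\beta\|_1\le3\|\beta^0\|_1$.
\item[\rm(ii)] Let $\delta>0$, $\lambda>6\delta\|\beta^0\|_1$ and
$T=\lambda/(2\delta)$. If $\|W_n\|_{\max}\le\delta$, then every $\tilde\beta_n$
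is a local minimizer of $F$ on $\B$ and satisfies \eqref{eq:oracle}.
\end{itemize}
\end{lem}

The second is a standard chi-square estimate; compare \citet{LM} and, for time
series, \citet{BM} and \citet{WLT}. We include its proof.

\begin{lem}\label{lem:tail}
Under Assumption~\ref{as:gauss}, for fixed $x,y\in\R^p$ and $\epsilon>0$,
\[
P\bigl(x^\top W_ny>M_n\epsilon\|x\|_2\|y\|_2\bigr)
\le\exp\{-n\min(\epsilon,\epsilon^2)/8\}.
\]
\end{lem}

\subsection{Proofs for Sections \ref{sec:2}, \ref{sec:3} and Subsection
\ref{sub:tech}.}\label{sub:main}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Put $\theta=\sigma/\phi\in(0,1]$. Since $\phi_2^2\le(1-\theta)\phi^2$, we have
$\beta^\top\Sigma_0\beta\le(1-\theta)\phi^2\|\beta\|_2^2
+\theta(\beta^\top\beta^0)^2$. As $R(\beta^0)=-\phi^4/4$,
\begin{align*}
4\{R(\beta)-R(\beta^0)\}
&\ge(1-\theta)(\|\beta\|_2^2-\phi^2)^2
+\theta\{\|\beta\|_2^4+\phi^4-2(\beta^\top\beta^0)^2\}\\
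&\ge\frac\theta2\{(\|\beta\|_2^2+\phi^2)^2-4(\beta^\top\beta^0)^2\}
=\frac\theta2\|\beta+\beta^0\|_2^2\,\|\Delta\|_2^2 .
\end{align*}
Finally, $\|\beta+\beta^0\|_2^2\ge(2\phi-\eta)^2\ge4\phi(\phi-\eta)$ on $\B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
(i) The inequality $F(\beta)\le F(\beta^0)$ reads
\[
R(\beta)-R(\beta^0)\le\tfrac12(\beta+\beta^0)^\top W_n\Delta
+\lambda(\|\beta^0\|_1-\|\beta\|_1).
\]
By Proposition~\ref{prop:growth} and \eqref{eq:noise},
\[
0\le\kappa\|\Delta\|_2^2\le\lambda\|\Delta\|_1
+2\lambda(\|\beta^0\|_1-\|\beta\|_1).
\]
Inserting $\|\Delta\|_1\le\|\beta\|_1+\|\beta^0\|_1$ gives
$\|\beta\|_1\le3\|\beta^0\|_1$. Inserting instead
$\|\beta^0\|_1-\|\beta\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1$ and
$\|\Delta_S\|_1\le\sqrt{s_0}\|\Delta\|_2$ gives
\[
0\le\lambda\|\Delta\|_1\le4\lambda\sqrt{s_0}\|\Delta\|_2-\kappa\|\Delta\|_2^2
\le4s_0\lambda^2/\kappa ,
\]
which contains both parts of \eqref{eq:oracle}.

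(ii) Let $\beta=\tilde\beta_n$. Since $T>3\|\beta^0\|_1$, the point $\beta^0$ is
feasible, so $F(\beta)\le F(\beta^0)$. The left side of \eqref{eq:noise} is at
most $2T\delta\|\Delta\|_1=\lambda\|\Delta\|_1$. Hence (i) gives
\eqref{eq:oracle} and $\|\beta\|_1<T$. By the last inequality, the feasible set
contains a neighborhood of $\beta$ in $\B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may take $\|x\|_2=\|y\|_2=1$. The vectors $(x^\top X_t)_{t=1}^n$ and
$(y^\top X_t)_{t=1}^n$ have the joint law of $Ag$ and $Bg$, where $g$ is standard
normal in $\R^{2n}$ and $A,B$ are $n\times2n$ matrices. The $(s,t)$ entries of
$AA^\top$ and $BB^\top$ are at most $\phi^2\rho(|s-t|)$ in absolute value.
Summing along rows gives $\|A\|_2^2,\|B\|_2^2\le M_n$. As $A^\top B$ has rank at
most $n$, the eigenvalues $a_i$ of the symmetric part of $A^\top B/M_n$ satisfy
$|a_i|\le1$ and $\sum_ia_i^2\le\|A^\top B\|_F^2/M_n^2\le n$.
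The variable $n\,x^\top W_ny/M_n$ has the law of $\sum_ia_i(g_i^2-1)$, and
\[
Ee^{w(g_i^2-1)}=e^{-w}(1-2w)^{-1/2}\le e^{2w^2},\qquad|w|\le1/4 .
\]
By Markov's inequality, the probability is at most $\exp(2nw^2-nw\epsilon)$ for
$0<w\le1/4$. Take $w=\min(\epsilon,1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\min(\epsilon_n,\epsilon_n^2)=u_n$, Lemma~\ref{lem:tail} with $x=\pm e_i$
and $y=e_j$ yields
\begin{equation}\label{eq:max}
P(\|W_n\|_{\max}>\delta_n)\le2p^2p^{-3(b+1)}\le p^{-2b}.
\end{equation}
Apply Lemma~\ref{lem:det}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $u_n\le1$, then $\zeta_n=12\sqrt{u_n}$. Otherwise
$\zeta_n=12\sqrt{24(b+1)u_n}\ge12u_n$, because $\log p\le n$. In both cases
$6\delta_n\le\phi^2r_n\zeta_n$, so Theorem~\ref{thm:main} applies.
Now use $4<2(C+1)^2$ and $\kappa\ge\phi(\sigma-\eta)$.
\end{proof}

\subsection{Proof for Section \ref{sec:4}.}
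We use the Bernstein inequality of \citet{MPR}, in the form of
\citet[Lemma~13]{WLT}. Let $\{Y_t\}$ be a centered, strictly stationary real
process with the mixing bound of Assumption~\ref{as:weibull} and with
$(E|Y_t|^q)^{1/q}\le q^{2/\gamma_2}$ for $q\ge1$. If $\gamma<1$, $n>4$ and
$x>1/n$, then
\begin{equation}\label{eq:mpr}
P\biggl(\Bigl|\frac1n\sum_{t=1}^nY_t\Bigr|>x\biggr)
\le n\exp\{-(nx)^\gamma/c_1\}+\exp(-nx^2/c_2),
\end{equation}
where $c_1,c_2$ depend only on $c,\gamma_1,\gamma_2$. We may assume $c_1\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:weibull}]
The process $Y_t=(X_{ti}X_{tj}-E[X_{ti}X_{tj}])/(2K_2)$ inherits the mixing
bound, and it satisfies the moment bound by the Cauchy--Schwarz inequality.
Take $C_1=12^\gamma c_1$, $C_2=144c_2$ and $x=\zeta/(12K_2)$. Then $x>1/n$, and
each term on the right of \eqref{eq:mpr} is at most $p^{-2b-2}$. Summing over
$i,j$ gives $P(\|W_n\|_{\max}>\zeta/6)\le2p^{-2b}$.
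Apply Lemma~\ref{lem:det}(ii) with $\delta=\zeta/6$.
\end{proof}

\subsection{Proofs for Section \ref{sec:5}.}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
By the law of large numbers and \eqref{eq:max}, we have $\|X_1\|_2^2\ge p/5$ and
$\|\hat\Sigma_n\|_{\max}\le2$ with probability tending to one. Work on this
event. Let $\beta=e_1\pm X_1/(8\|X_1\|_2)\in\B$, with the sign chosen so that
$|X_1^\top\beta|\ge\|X_1\|_2/8$. Then
$\beta^\top\hat\Sigma_n\beta\ge(X_1^\top\beta)^2/n\ge p/(320n)$. For large $n$,
\[
F(\hat\beta_n)\le F(\beta)
\le-\frac{p}{640n}+\frac14\Bigl(\frac98\Bigr)^4
+\lambda\Bigl(1+\frac{\sqrt p}{8}\Bigr)\le-\frac{p}{1600n}.
\]
On the other hand,
$F(\hat\beta_n)\ge-\frac12\|\hat\Sigma_n\|_{\max}\|\hat\beta_n\|_1^2
\ge-\|\hat\beta_n\|_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Lemma~\ref{lem:det}(i), it is enough to obtain \eqref{eq:noise}
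simultaneously for all $\beta\in\B$. We first treat lattice points and then
average.

For $1\le k\le p$, let $D_k$ be the set of sums of $k$ vectors from
$\{\pm e_1,\dots,\pm e_p\}$, repetitions allowed. Then $|D_k|\le(2p)^k$.
With $h=\sqrt{p/k}$, we also have
\[
|D_k|\le\sum_{z\in\Z^p}e^{h(k-\|z\|_1)}\le e^{hk}(1+2/h)^p\le e^{3\sqrt{pk}}.
\]
Put $L=nu_n/8=3(b+1)\log p$. Since $\epsilon_n^2\ge u_n$ and
$\epsilon_n\ge u_n$,
\[
n\bar\epsilon_n^2k/8\ge4kL,\qquad
n\bar\epsilon_n\sqrt k/8\ge2L+6\sqrt{pk}.
\]
By the two bounds on $|D_k|$, each right side is at least $L+2\log|D_k|$.
Apply Lemma~\ref{lem:tail} with $\epsilon=\bar\epsilon_n\sqrt k$ to at most
$2|D_k|^2$ pairs for each $k$. Outside an event of probability at most
$2pe^{-L}\le p^{-2b}$, we obtain
\begin{equation}\label{eq:lattice}
x^\top W_ny\le M_n\bar\epsilon_n\sqrt k\,\|x\|_2\|y\|_2
\quad\text{for all }k\le p,\ x\in D_k\cup\{\beta^0\},\ y\in D_k .
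\end{equation}

Fix data satisfying \eqref{eq:lattice} and $\beta\in\B\setminus\{\beta^0\}$.
Write $a=\|\Delta\|_1$, $d=\|\Delta\|_2$ and $k=\lceil a^2/d^2\rceil$, so that
$k\le p$ and $d\sqrt k\le\sqrt2\,a$. Let $Z$ be the average of $k$ independent
vectors, each equal to $a\,{\rm sign}(\Delta_j)e_j$ with probability
$|\Delta_j|/a$, and let $Z'$ be an independent copy of $Z$. With expectations
taken over $Z,Z'$ only,
\[
Z\in\frac akD_k,\qquad EZ=\Delta,\qquad
E\|Z\|_2^2\le d^2+\frac{a^2}{k}\le2d^2 .
\]
Since \eqref{eq:lattice} is positively homogeneous in $x$ and $y$, and
$d\le\eta<\phi/3$,
\begin{align*}
(\beta+\beta^0)^\top W_n\Delta
&=2E[\beta^{0\top}W_nZ]+E[Z'^\top W_nZ]\\
&\le M_n\bar\epsilon_n\sqrt k\,(2\phi+\sqrt2\,d)\sqrt2\,d
\le5\phi M_n\bar\epsilon_n\,a\le\lambda a .
\end{align*}
This is \eqref{eq:noise}.

If $p\le n\log p$, then $48\sqrt p/n\le10\sqrt{u_n}$, so
$5\phi M_n\bar\epsilon_n\le60\delta_n\|\beta^0\|_1$. Dividing $\tilde c$ by $100$
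multiplies $\zeta_n$ by $10$, and the last assertion follows as in the proof of
Corollary~\ref{cor:main}.
\end{proof}

\end{document}
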